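\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Complete Lift Criterion for Bounded Trajectories of Uniformly $\mathcal C^1$ Systems on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Wu, Yi and Rantzer states that local exponential stability (LES) of a trajectory of a forward complete system on a Riemannian manifold implies exponential stability of the complete lift along it, and that the converse holds for bounded trajectories. We give a short intrinsic proof that uses no Lyapunov function. The converse needs regularity that is uniform in time. The original statement leaves this implicit, and we show by example that it cannot be omitted. We assume that the vector field is bounded near the trajectory and that its covariant derivative is continuous at the trajectory, both uniformly in time. For bounded trajectories of time-invariant or periodic $\mathcal C^1$ systems this is automatic. The same proof gives contraction on a ball moving with the trajectory. It also covers unbounded trajectories if the second covariant derivative of the field is bounded on a tube around them.
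\end{abstract}

\section{Introduction}\label{sec:intro}

Tracking controllers and observers are designed to make one particular solution $X(\cdot)$ of a system exponentially stable. In Euclidean space this is checked by linearizing the equation for $x-X(t)$. When the Jacobian is bounded and Lipschitz, uniformly in time, local exponential stability (LES) is equivalent to exponential stability of the linearization \cite[Theorem 4.15]{khalil}. Andrieu, Jayawardhana and Praly \cite{andrieu} study the corresponding question for an invariant subspace by means of quadratic Lyapunov functions.

On a Riemannian manifold there is no difference $x-X(t)$, and the linearization is replaced by the complete lift. Wu and Duan \cite{wuduan} used the lift to characterize incremental stability. Wu, Yi and Rantzer \cite[Theorem 1]{wyr} then characterized LES of a single bounded trajectory by exponential stability of the lift along it. Theirs is the only proof of this statement that we know of. To pass from the lift to the nonlinear system, it takes a function on the tangent bundle from a converse Lyapunov theorem, carries its decay inequality to nearby fibres by a Lipschitz estimate, and invokes the contraction theorem \cite[Theorem 2]{wuduan}.

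We replace these steps by one estimate. Let a short curve issuing from $X(t_0)$ move with the flow, and carry its tangent vectors back to $X(t)$ by parallel transport along the curve itself. The resulting vectors solve the complete lift along $X$, up to a relative error that is small while the curve is short. Gronwall's inequality then shows that the curve stays short and shrinks exponentially.

The tools are classical. Variation of constants followed by Gronwall's inequality is the Perron--Bellman argument for stability in the first approximation; see \cite{coppel}. Estimating distances by the length of a flowed curve is standard \cite{kunzinger,forni,wuduan}, and the covariant form of the variational equation appears in \cite[Section II-C]{wyr}. The bound on the variation of parallel transport by curvature is also well known. Derivatives of flows on manifolds are estimated by Eldering \cite[Appendix C]{eldering} under bounded geometry, and by Driver \cite{driver} in terms of $|\nabla f|$ and $|\nabla^2f|+|R(f,\cdot)|$.

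The contributions of this note are the following.
\begin{itemize}
\item[-] We give a short, self-contained proof of \cite[Theorem 1]{wyr}. The converse part is proved for bounded trajectories along which the field is uniformly $\mathcal C^1$ (Definition \ref{def:unif}). Without any uniformity in time it is false (Example \ref{ex:line}).
\item[-] Under the same hypotheses, we obtain the equivalence of LES with contraction on a moving ball. Here it is a consequence of the proof, whereas in \cite{wyr} contraction is a step towards the theorem.
\item[-] When $\nabla^2f$ is bounded on a tube around $X$, we remove the boundedness of $X$ and give an explicit radius of attraction. No bound on the curvature or the injectivity radius is needed.
\end{itemize}

{\em Notation.} $M$ is a smooth connected Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, distance $d$ and Levi-Civita connection $\nabla$. The curvature is $R(u,v)Z=\nabla^2_{u,v}Z-\nabla^2_{v,u}Z$. Norms of tensors are operator norms. For a map $q(s,t)$ into $M$ we write $q'=\partial q/\partial s$ and $\dot q=\partial q/\partial t$, and $D_s,D_t$ for the covariant derivatives along it. A trajectory is \emph{bounded} if it lies in a compact set; on a complete manifold this is the same as being bounded for $d$. The textbook formulas that we use are listed in the Appendix.

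\section{Local Exponential Stability on Riemannian Manifolds}

\subsection{LES and the Complete Lift}

We consider the system
\begin{equation}\label{sys}
\dot x=f(x,t),\qquad x\in M,\ t\ge0,
\end{equation}
where $f$ and its covariant derivative $\nabla f$ in $x$ are continuous in $(x,t)$. Its flow is $\phi(t;t_0,x)$, and $X:[0,\infty)\to M$ is a fixed solution. The \emph{tube} of radius $\rho>0$ is the set of pairs $(x,t)$ with $d(x,X(t))\le\rho$.

\begin{definition}\label{def:les}
$X$ is \emph{LES} if there are $c,K,\lambda>0$ such that
\[
d(\phi(t;t_0,x),X(t))\le Ke^{-\lambda(t-t_0)}d(x,X(t_0))
\]
whenever $t\ge t_0\ge0$ and $d(x,X(t_0))<c$.
\end{definition}

\begin{definition}
Let $\Phi(t,t_0):T_{X(t_0)}M\to T_{X(t)}M$ be the differential of $\phi(t;t_0,\cdot)$ at $X(t_0)$. The \emph{complete lift along $X$} is the linear system whose solutions are the Lie transports $v(t)=\Phi(t,t_0)v(t_0)$. It is \emph{exponentially stable} if there are $K\ge1$ and $\lambda>0$ with
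\begin{equation}\label{es}
|\Phi(t,t_0)|\le Ke^{-\lambda(t-t_0)},\qquad t\ge t_0\ge0.
\end{equation}
\end{definition}

To a smooth curve $\gamma:[0,1]\to M$ with $\gamma(0)=X(t_0)$ we associate the flowed curve and its length,
\[
q(s,t)=\phi(t;t_0,\gamma(s)),\qquad \ell(t)=\int_0^1|q'(s,t)|\,ds.
\]
Since $\dot q=f(q,t)$ and $D_tq'=D_s\dot q$, we have
\begin{equation}\label{var}
D_tq'=\nabla_{q'}f .
\end{equation}
At $s=0$ the chain rule gives $q'(0,t)=\Phi(t,t_0)\gamma'(0)$. So the complete lift along $X$ is the equation $D_tv=\nabla_vf$.

The modulus of continuity of $\nabla f$ at the trajectory is
\[
\omega(r)=\sup\,|P\nabla_uf(\cdot,t)-\nabla_{Pu}f(\cdot,t)|.
\]
The supremum is over all $t\ge0$, all $\mathcal C^1$ curves of length at most $r$ starting at $X(t)$, and all unit vectors $u$ at the end of the curve. Here $P$ is parallel transport along the curve back to $X(t)$.

\begin{definition}\label{def:unif}
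The field $f$ is \emph{uniformly $\mathcal C^1$ along $X$} if $|f|$ is bounded on some tube and $\omega(r)\to0$ as $r\to0$.
\end{definition}

\begin{remark}\label{rem:auto}
For bounded $X$ this holds whenever $f(x,t)=F(x,a(t))$, where $F$ and $\nabla F$ are continuous and the continuous signal $a$ takes values in a compact set. In particular it holds for every time-invariant or periodic system \eqref{sys}. Indeed, each sufficiently short curve from $X(t)$ lies in one of finitely many compact coordinate balls. On these, $F$ and $\nabla F$ are bounded and uniformly continuous, and $P=I+O(r)$ for a curve of length $r$.
\end{remark}

\begin{theorem}[cf.\ {\cite[Theorem 1]{wyr}}]\label{thm:main}
Let \eqref{sys} be forward complete.
\begin{itemize}
\item[(i)] If $X$ is LES, then the complete lift along $X$ is exponentially stable, with the same $K$ and $\lambda$.
\item[(ii)] Let $X$ be bounded and $f$ uniformly $\mathcal C^1$ along $X$. If the lift satisfies \eqref{es}, then $X$ is LES, with the same $K$ and any rate $\mu\in(0,\lambda)$.
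\end{itemize}
\end{theorem}

\begin{proof}
(i) Every $\mathcal C^1$ curve $\alpha$ satisfies $d(\alpha(s),\alpha(0))/s\to|\alpha'(0)|$ as $s\downarrow0$, as one sees in normal coordinates at $\alpha(0)$. For small $s$, LES gives
\[
d(q(s,t),q(0,t))\le Ke^{-\lambda(t-t_0)}d(\gamma(s),\gamma(0)).
\]
Divide by $s$ and let $s\downarrow0$. Since $\gamma'(0)$ is arbitrary, we get \eqref{es}.

(ii) A thin tube lies over a compact subset of $M$, and $f$ is bounded on it. So there are $\rho,b>0$ such that
\begin{equation}\label{b}
|R(u,f)|\le b|u|\quad\text{on the tube of radius }\rho .
\end{equation}
Let $P=P(s,t)$ be parallel transport along $q(\cdot,t)$ from $q(s,t)$ back to $X(t)$, and put $w=Pq'\in T_{X(t)}M$. Then $|w|=|q'|$. We claim that
\begin{equation}\label{key}
|D_tw-\nabla_wf|\le\big(\omega(\ell)+b\ell\big)|w|\quad\text{if }\ell=\ell(t)\le\rho .
\end{equation}

Let $e(t)$ be any parallel unit field along $X$, and let $Y=P^{-1}e$. Since $D_sY=0$, formula \eqref{comm} gives $D_sD_tY=R(q',f)Y$. Also $D_tY=0$ at $s=0$. Integrating in $s$ and using \eqref{b}, we get $|D_tY|\le b\ell$. Now differentiate $\langle w,e\rangle=\langle q',Y\rangle$ in $t$ and use \eqref{var}:
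\[
\langle D_tw-\nabla_wf,e\rangle=\langle P\nabla_{q'}f-\nabla_{Pq'}f,e\rangle+\langle q',D_tY\rangle .
\]
The two terms on the right are at most $\omega(\ell)|w|$ and $b\ell|w|$. This proves \eqref{key}.

Choose $\delta\in(0,\rho]$ with $K(\omega(\delta)+b\delta)\le\lambda-\mu$, and put $c=\delta/K$. Neither depends on $t_0$. Suppose that $\ell(t_0)<c$. Fix $s$ and let $m(t)=e^{\lambda(t-t_0)}|w(s,t)|$. As long as $\ell\le\delta$ on $[t_0,t]$, variation of constants \eqref{voc}, together with \eqref{es} and \eqref{key}, gives
\[
m(t)\le K|\gamma'(s)|+(\lambda-\mu)\int_{t_0}^tm(\tau)\,d\tau .
\]
By Gronwall's inequality,
\begin{equation}\label{decay}
|q'(s,t)|\le Ke^{-\mu(t-t_0)}|\gamma'(s)| .
\end{equation}
Integration in $s$ gives $\ell(t)\le Ke^{-\mu(t-t_0)}\ell(t_0)<\delta$. Hence there is no first time at which the continuous function $\ell$ reaches $\delta$, and \eqref{decay} holds for all $t\ge t_0$. In particular,
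\[
d(\phi(t;t_0,\gamma(1)),X(t))\le\ell(t)\le Ke^{-\mu(t-t_0)}\ell(t_0).
\]
Given $x$ with $d(x,X(t_0))<c$, take the infimum over the curves $\gamma$ from $X(t_0)$ to $x$ of length less than $c$.
\end{proof}

The statement in \cite{wyr} lists no regularity hypothesis. Uniformity in time enters its proof through the time-independent Lipschitz constant $c_4$ in the proof of \cite[Proposition 1]{wyr}. Theorem \ref{thm:main} needs only a modulus of continuity for $\nabla f$. Some condition of this kind is unavoidable, even for smooth fields on the line.

\begin{example}\label{ex:line}
On $M=\mathbb R$ consider
\[
\dot x=x\,\frac{t^2x^2-1}{t^2x^2+1},\qquad X\equiv0 .
\]
The field is smooth and $|f|\le|x|$, so the system is forward complete. The lift along $X$ is $\dot v=-v$. Given any $x_0>0$, choose $t_0>1/x_0$. Since $f>0$ where $tx>1$, the solution from $(x_0,t_0)$ stays in that region and increases for all time. Thus $X$ is not LES. Every hypothesis of Theorem \ref{thm:main}(ii) holds except $\omega(r)\to0$.
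\end{example}

\subsection{Contraction Near the Trajectory}

Because \eqref{decay} holds at every point of the curve, it also compares two nearby solutions with each other.

\begin{proposition}\label{prop:contr}
Let \eqref{sys} be forward complete, $X$ bounded and $f$ uniformly $\mathcal C^1$ along $X$. Then $X$ is LES if and only if there are $r,K,\mu>0$ such that
\begin{equation}\label{contr}
d(\phi(t;t_0,x_1),\phi(t;t_0,x_2))\le Ke^{-\mu(t-t_0)}d(x_1,x_2)
\end{equation}
whenever $t\ge t_0\ge0$ and $d(x_i,X(t_0))<r$ for $i=1,2$.
\end{proposition}

\begin{proof}
Taking $x_2=X(t_0)$ in \eqref{contr} gives LES. Conversely, LES gives \eqref{es}, and hence \eqref{decay} for every curve from $X(t_0)$ of length less than $c$. Put $r=c/3$. Let $\gamma$ consist of an arc from $X(t_0)$ to $x_1$ of length less than $r$, followed by any arc from $x_1$ to $x_2$ of length less than $2r$. Parametrize it smoothly by letting it come to rest at $x_1$. Integrate \eqref{decay} over the second arc, and take the infimum over such arcs.
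\end{proof}

When $X$ is an equilibrium the ball does not move, and we recover \cite[Corollary 2]{wyr} for uniformly $\mathcal C^1$ fields.

\begin{remark}
In \cite[Proposition 1]{wyr} contraction is asserted on one fixed set containing the whole trajectory. In general the set has to move with $X$. On the circle $\mathbb R/2\pi\mathbb Z$, the solution $X(t)=t$ of $\dot\theta=1-\sin(\theta-t)$ has lift $\dot v=-v$, so it is LES by Theorem \ref{thm:main} and Remark \ref{rem:auto}. It visits every point of the circle, yet the solution $t+\pi$ stays at distance $\pi$ from it.
\end{remark}

\subsection{Unbounded Trajectories}

The boundedness of $X$ and of $f$ was used only to obtain \eqref{b}. A Lipschitz bound on $\nabla f$ supplies that inequality by itself.

\begin{theorem}\label{thm:unb}
Let \eqref{sys} be forward complete, and let $X$ be any solution. Suppose that $f$ is $\mathcal C^2$ in $x$, with $|\nabla^2f|\le L$ on the tube of radius $\rho$ for some $L,\rho>0$. Then $X$ is LES if and only if the complete lift along $X$ is exponentially stable. If \eqref{es} holds and $\mu\in(0,\lambda)$, then $X$ is LES with constant $K$, rate $\mu$ and radius
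\[
c=\min\Big\{\frac{\rho}{K},\ \frac{\lambda-\mu}{3LK^2}\Big\},
\]
and \eqref{contr} holds with $r=c/3$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:main}(i). For sufficiency, integrating $\nabla^2f$ along a curve gives $\omega(r)\le Lr$ for $r\le\rho$. For unit vectors $y,z$, the symmetry \eqref{sym} gives, on the tube,
\begin{align*}
|\langle R(u,f)y,z\rangle|&=|\langle R(y,z)f,u\rangle|\\
&=|\langle\nabla^2_{y,z}f-\nabla^2_{z,y}f,u\rangle|\le2L|u| .
\end{align*}
So \eqref{b} holds with $b=2L$. The proofs of Theorem \ref{thm:main}(ii) and Proposition \ref{prop:contr} now apply with $\delta=\min\{\rho,(\lambda-\mu)/(3LK)\}$.
\end{proof}

\section{Conclusion}

For a bounded trajectory of a forward complete, uniformly $\mathcal C^1$ system, the criterion of Wu, Yi and Rantzer follows from a difference quotient in one direction, and from \eqref{key} and Gronwall's inequality in the other. The argument also yields contraction on a moving ball, and it applies to unbounded trajectories when $\nabla^2f$ is bounded on a tube.

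\section{Appendix}

The following formulas are standard; see \cite{petersen} for the geometry and \cite{coppel} for the differential equations. For a vector field $Y$ along a parametrized surface $q(s,t)$,
\begin{equation}\label{comm}
D_tq'=D_s\dot q,\qquad D_sD_tY-D_tD_sY=R(q',\dot q)Y .
\end{equation}
The curvature tensor satisfies
\begin{equation}\label{sym}
\langle R(u,v)y,z\rangle=-\langle R(y,z)v,u\rangle .
\end{equation}

In a parallel orthonormal frame along a curve, the covariant derivative is the ordinary derivative. This gives $|Z(s)|\le|Z(0)|+\int_0^s|D_sZ|$ for a field $Z$ along the curve. For a $\mathcal C^1$ field $w$ along $X$, with $h=D_tw-\nabla_wf$, it gives the variation of constants formula
\begin{equation}\label{voc}
w(t)=\Phi(t,t_0)w(t_0)+\int_{t_0}^t\Phi(t,\tau)h(\tau)\,d\tau .
\end{equation}
Gronwall's inequality says that if $m$ is continuous, $\beta\ge0$ and $m(t)\le a+\beta\int_{t_0}^tm$ on an interval $[t_0,t_1]$, then $m(t)\le ae^{\beta(t-t_0)}$ there.

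Continuity of $f$ and $\nabla f$ suffices for our use of \eqref{comm}. In a chart, $q$ is $\mathcal C^1$ and $\partial_tq'=\partial_s\dot q=(\partial f/\partial x)q'$ is continuous. The field $Y$ in the proof of Theorem \ref{thm:main} solves the linear equation $\partial_sY=-\Gamma(q)(q',Y)$, where $\Gamma$ denotes the Christoffel symbols. Its coefficients and initial value are $\mathcal C^1$ in the parameter $t$. Hence $\partial_tY$ and $\partial_s\partial_tY=\partial_t\partial_sY$ exist and are continuous, and the coordinate proof of \eqref{comm} involves no further derivatives. Finally, $w$ is $\mathcal C^1$ in $t$, because its components $\langle q',Y\rangle$ in a parallel orthonormal frame are.

\begin{thebibliography}{10}
\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{andrieu}
V.~Andrieu, B.~Jayawardhana, and L.~Praly, ``Transverse exponential stability and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~11, pp. 3396--3411, 2016.

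\bibitem{wuduan}
D.~Wu and G.-R. Duan, ``Further geometric and Lyapunov characterizations of incrementally stable systems on Finsler manifolds,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~10, pp. 5614--5621, 2022; arXiv:2002.11444.

\bibitem{wyr}
D.~Wu, B.~Yi, and A.~Rantzer, ``Stability analysis of trajectories on manifolds with applications to observer and controller design,'' arXiv:2306.12256, 2023.

\bibitem{coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. Heath, 1965.

\bibitem{kunzinger}
M.~Kunzinger, H.~Schichl, R.~Steinbauer, and J.~A. Vickers, ``Global Gronwall estimates for integral curves on Riemannian manifolds,'' arXiv:math/0412045, 2004.

\bibitem{forni}
F.~Forni and R.~Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~3, pp. 614--628, 2014.

\bibitem{eldering}
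J.~Eldering, ``Persistence of noncompact normally hyperbolic invariant manifolds in bounded geometry,'' arXiv:1204.1310, 2012.

\bibitem{driver}
B.~K. Driver, ``On truncated logarithms of flows on a Riemannian manifold,'' arXiv:1810.02414, 2018.

\bibitem{petersen}
P.~Petersen, \emph{Riemannian Geometry}, 2nd ed. Springer, 2006.
\end{thebibliography}
\end{document}
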